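\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An elementary proof of the quartic freezing bound]{An elementary proof of the quartic freezing bound for the Hegselmann-Krause model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93A14, 39A60, 91D30}
\keywords{Hegselmann-Krause model, freezing time, summation by parts}

\begin{abstract}
We give a short, self-contained proof of Martinsson's theorem that the Hegselmann-Krause model with $n$ agents freezes in $O(n^4)$ steps in every dimension, with the explicit bound $n^4$. The spectral estimates of the original proof are replaced by two substitutions into one elementary identity.
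\end{abstract}
\maketitle

\section{Introduction}

The Hegselmann-Krause (HK) model \cite{K97,HK02} describes a group of agents who repeatedly average those opinions that lie close to their own. The agents are labelled by $[n]=\{1,\dots,n\}$, and the opinion of agent $i$ at time $t=0,1,\dots$ is a point $\x_t(i)\in\mathbb{R}^d$. Starting from an arbitrary configuration $\x_0$, all agents move simultaneously according to
\begin{equation}\label{eq:update}
\x_{t+1}(i)=\frac{1}{|\N_t(i)|}\sum_{j\in\N_t(i)}\x_t(j),
\end{equation}
where $\N_t(i)=\{j\in[n]:\|\x_t(i)-\x_t(j)\|\le 1\}$ is the set of \emph{neighbours} of $i$. The norm is Euclidean, and the common confidence radius has been scaled to $1$.

If $\x_{t+1}=\x_t$, then no agent ever moves again. The first such $t$ is called the \emph{freezing time}, and we write $T_d(n)$ for its supremum over all initial configurations of $n$ agents in $\mathbb{R}^d$.

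Chazelle \cite{C11} proved that $T_d(n)\le n^{O(n)}$. The first polynomial bound valid for all $d$, namely $O(n^{10}d^2)$, is due to Bhattacharyya, Braverman, Chazelle and Nguyen \cite{BBCN13}. Etesami and Ba\c{s}ar \cite{EB15} lowered it to $O(n^8)$, and Martinsson \cite{M16} to $O(n^4)$, which to our knowledge is still the best bound for general $d$. On the line one has $T_1(n)=O(n^3)$ \cite{BBCN13,MT13}.

In the other direction, quadratic lower bounds were found for $d\ge2$ in \cite{BBCN13} and for $d=1$ in \cite{WH15}. Ye and Goel \cite{YG26} recently showed that $T_d(n)=\Omega(n^3)$ for every $d\geq 1$, and conjectured that this is the true order in higher dimensions too.

This note gives a simpler proof of Martinsson's theorem, in the following explicit form.

\begin{theorem}\label{thm:freeze}
For all $n,d\ge1$, we have $T_d(n)\le n^4$.
\end{theorem}

As in \cite{BBCN13,EB15,M16}, we show that every step before freezing either merges two opinions or uses up a definite amount of a bounded energy. The difficulty is to prove that this amount is $\Omega(n^{-2})$. In \cite{M16} this takes three ingredients: a spectral decomposition of the update matrix, an eigenvalue bound in terms of the graph diameter quoted from Markov chain theory, and an estimate along shortest paths which cancels the diameter. We need none of them. Our only tools are summation by parts and the triangle and Cauchy-Schwarz inequalities.

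Two further ideas come from earlier work. Proposition \ref{prop:energy} is due to Roozbehani, Megretski and Frazzoli \cite{RMF08}; see also \cite[Theorem 4.3]{BBCN13} and \cite{CW15}. Cutting one long edge with a hyperplane and then applying Cauchy-Schwarz is the method of Berenbrink et al.\ \cite[Section 2]{BHKLRS22} for the model in which agents move one at a time. They bound from below a weighted sum of the distances moved by individual agents. For simultaneous moves, however, the energy estimate involves the vector sum of the displacements of two neighbours, and these may cancel. The new observation here is that cutting the configuration $\x_t+\x_{t+1}$, in place of $\x_t$, produces exactly these vector sums.

\section{Proof of Theorem \ref{thm:freeze}}

The \emph{energy} at time $t$ is
\begin{equation}\label{eq:energydef}
\E_t=\sum_{i,j\in[n]}\min\bigl\{\|\x_t(i)-\x_t(j)\|^2,\,1\bigr\},
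\end{equation}
so that $0\le\E_t\le n(n-1)$. For the three propositions below we fix $t$ and abbreviate
\[
x_i=\x_t(i),\qquad x_i'=\x_{t+1}(i),\qquad v_i=x_i'-x_i,\qquad y_i=x_i'+x_i.
\]
We write $i\sim j$ if $j\in\N_t(i)$. This relation is symmetric and reflexive. A sum over $i\sim j$ runs over all \emph{ordered} pairs of neighbours, including those with $i=j$.

\begin{proposition}\label{prop:identity}
For any $f_1,\dots,f_n\in\mathbb{R}^d$,
\begin{equation}\label{eq:identity}
\sum_{i\sim j}\ip{f_i-f_j}{y_j-y_i}=\sum_{i\sim j}\ip{f_i+f_j}{v_i+v_j}.
\end{equation}
\end{proposition}

\begin{proof}
We have $(y_j-y_i)-(v_i+v_j)=2(x_j-x_i')$, which sums to zero over $j\in\N_t(i)$ by \eqref{eq:update}. Hence
\[
\sum_{i\sim j}\ip{f_i}{y_j-y_i}=\sum_{i\sim j}\ip{f_i}{v_i+v_j}.
\]
Now add the same equation with the names $i$ and $j$ exchanged.
\end{proof}

Our first substitution recovers the known energy inequality.

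\begin{proposition}\label{prop:energy}
We have
\[
\E_t-\E_{t+1}\ge\sum_{i\sim j}\|v_i+v_j\|^2.
\]
\end{proposition}

\begin{proof}
A pair of non-neighbours contributes $1$ to $\E_t$ and at most $1$ to $\E_{t+1}$. A pair $i\sim j$ contributes $\|x_i-x_j\|^2$ to $\E_t$ and at most $\|x_i'-x_j'\|^2$ to $\E_{t+1}$. Factoring the difference of squares, we get
\[
\E_t-\E_{t+1}\ge\sum_{i\sim j}\bigl(\|x_i-x_j\|^2-\|x_i'-x_j'\|^2\bigr)=\sum_{i\sim j}\ip{v_i-v_j}{y_j-y_i}.
\]
Apply \eqref{eq:identity} with $f_i=v_i$.
\end{proof}

The second shows that a single pair of distant neighbours forces a large loss of energy.

\begin{proposition}\label{prop:edge}
If $a\sim b$ and $a\neq b$, then
\[
\E_t-\E_{t+1}\ge\frac{4\|x_b-x_a\|^2}{n^2}.
\]
\end{proposition}

\begin{proof}
Put $W=\sum_{i\sim j}\|v_i+v_j\|$. Choose a unit vector $u$ such that $\ip{u}{y_b-y_a}=\|y_b-y_a\|$, and apply \eqref{eq:identity} with
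\[
f_i=\begin{cases}
\phantom{-}u&\text{if }\ip{u}{y_i}\le\ip{u}{y_a},\\
-u&\text{otherwise.}
\end{cases}
\]
A term on the left equals $0$ if $f_i=f_j$, and $2|\ip{u}{y_j-y_i}|$ if not. In particular no term is negative, and the pairs $(a,b)$ and $(b,a)$ contribute $2\|y_b-y_a\|$ each. The right side is at most $2W$. Therefore $\|y_b-y_a\|\le W/2$.

The terms $(a,a)$ and $(b,b)$ of $W$ show that also $\|v_a\|+\|v_b\|\le W/2$. Since $2x_i=y_i-v_i$, it follows that
\[
2\|x_b-x_a\|\le\|y_b-y_a\|+\|v_a\|+\|v_b\|\le W.
\]
Finally, $W$ has at most $n^2$ terms, so $W^2\le n^2(\E_t-\E_{t+1})$ by Cauchy-Schwarz and Proposition \ref{prop:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
The freezing time is the number of times $t$ with $\x_{t+1}\ne\x_t$. We divide these times into two kinds.

Suppose that two neighbours at time $t$ are more than $1/2$ apart. Then $\E_t-\E_{t+1}>n^{-2}$ by Proposition \ref{prop:edge}. The energy never increases, by Proposition \ref{prop:energy}, so there are at most $n^3(n-1)$ times of this kind.

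Otherwise $\sim$ is transitive by the triangle inequality, and each of its equivalence classes moves to a single point. Since some agent moves, some class held more than one opinion, so the number of distinct opinions drops. This number never increases, because agents with the same opinion make the same move. Thus there are at most $n-1$ times of this kind.

Altogether, $T_d(n)\le(n^3+1)(n-1)\le n^4$.
\end{proof}

\begin{remark}
The propositions also apply to the variant studied in \cite{BS15}, where two distinct agents are neighbours if they are within distance $1$ and are also adjacent in a fixed undirected graph $H$ on $[n]$. Suppose that $H$ has $m$ edges, and restrict \eqref{eq:energydef} to pairs adjacent in $H$. Then $\E_t\le2m$, and the same proofs give Proposition \ref{prop:edge} with $2m+n$ in place of $n^2$. Hence, for any $\delta>0$, there are at most $m(2m+n)/(2\delta^2)$ times at which two neighbours are more than $\delta$ apart.
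\end{remark}

\begin{thebibliography}{99}

\bibitem{BHKLRS22}
P. Berenbrink, M. Hoefer, D. Kaaser, P. Lenzner, M. Rau and D. Schmand, \emph{Asynchronous opinion dynamics in social networks}, arXiv:2201.12923 (2022).

\bibitem{BBCN13}
A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proc. 4th Innovations in Theoretical Computer Science Conference (2013), 61--66. Numbering as in arXiv:1211.1909.

\bibitem{BS15}
A. Bhattacharyya and K. Shiragur, \emph{How friends and non-determinism affect opinion dynamics}, arXiv:1503.01720 (2015).

\bibitem{C11}
B. Chazelle, \emph{The total $s$-energy of a multiagent system}, SIAM J. Control Optim. \textbf{49} (2011), 1680--1706.

\bibitem{CW15}
B. Chazelle and C. Wang, \emph{Inertial Hegselmann-Krause systems}, arXiv:1502.03332 (2015).

\bibitem{EB15}
S. R. Etesami and T. Ba\c{s}ar, \emph{Game-theoretic analysis of the Hegselmann-Krause model for opinion dynamics in finite dimensions}, IEEE Trans. Automat. Control \textbf{60} (2015); arXiv:1412.6546.

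\bibitem{HK02}
R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artificial Societies and Social Simulation \textbf{5} (2002), no. 3.

\bibitem{K97}
U. Krause, \emph{Soziale Dynamiken mit vielen Interakteuren. Eine Problemskizze}, in Modellierung und Simulation von Dynamiken mit vielen interagierenden Akteuren, Universit\"at Bremen, 1997, 37--51.

\bibitem{M16}
A. Martinsson, \emph{An improved energy argument for the Hegselmann-Krause model}, J. Difference Equ. Appl. \textbf{22} (2016); arXiv:1501.02183.

\bibitem{MT13}
S. Mohajer and B. Touri, \emph{On convergence rate of scalar Hegselmann-Krause dynamics}, arXiv:1211.4189 (2012).

\bibitem{RMF08}
M. Roozbehani, A. Megretski and E. Frazzoli, \emph{Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, Proc. 47th IEEE Conference on Decision and Control (2008), 2252--2257.

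\bibitem{WH15}
E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), 478--486.

\bibitem{YG26}
Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998 (2026).

\end{thebibliography}

\end{document}
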